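# A graph criterion for the identifiability of Gaussian copula mixtures with a Gaussian or Poisson variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The identifiability of finite mixtures of nonsingular Gaussian copulas is studied for mixed data. At least one variable, called an anchor, is Gaussian or Poisson in each class. The other variables have arbitrary class-specific margins with a fixed support. Marbac, Biernacki and Vandewalle stated that one anchor makes their model identifiable. This statement fails in the presence of ordinal variables, and we replace it by a criterion which holds against mixtures with any finite number of components. Assume that the classes give distinct distributions to the anchors, and that they satisfy a regularity condition, needed only for binary variables uncorrelated with all the anchors. Then the parameter is identifiable if, in every class, a path of nonzero correlations links each variable to an anchor. When the other variables are ordinal, this condition is also necessary. Classes with the same anchor distribution are covered by explicit sufficient conditions, which hold for almost all correlation matrices. Examples show that neither assumption of the criterion can simply be dropped.

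**Keywords.** Clustering, Gaussian copula, Identifiability, Iterated integrals, Mixed data, Mixture models.

**MSC** 62H30, 62H05, 62E10.

## 1 Introduction

Model-based clustering interprets the components of a mixture as classes. This interpretation requires the distribution of the data to determine the components. Since the number of classes is usually unknown, the true mixture has to be compared with mixtures of every finite order.

For homogeneous data, the answer depends on the kind of the variables. Finite *Gaussian* and *Poisson mixtures* are identifiable [Tei63, YS68]. *Latent class models* for categorical data are only generically identifiable, when the number of classes is known and small enough [AMR09].

For *mixtures of copulas*, Liu [Liu26] proves that the Gaussian copulas and three Archimedean families are jointly linearly independent. In that setting, all the components share the same continuous margins. The difficulties caused by count margins are discussed in [Cha24]. For continuous and ordinal data, the identifiability of a single latent Gaussian component is treated in [DK14].

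The closest work is the *mixture model of Gaussian copulas* of Marbac, Biernacki and Vandewalle [MBV14], which extends the model of [Eve88]. Its components have their own Gaussian, Poisson or ordinal margins. Propositions A.1 and A.2 of [MBV14] state that it is identifiable as soon as one variable is continuous or integer. The argument first reads the number of components from the marginal mixtures. This presupposes that the components have distinct margins, in the competing mixture as well as in the true one. In fact Proposition A.2 is false (Example 4.1), and a single class can be an exact mixture of other classes (Example 4.2).

Our aim is to find out when this happens. We keep at least one Gaussian or Poisson variable, called an *anchor*, and we allow arbitrary margins with a fixed support for the other variables. For nonsingular correlation matrices, we prove three results.

- Any identity between mixtures splits according to the distribution of the anchors (Theorem 3.1).
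- Suppose that the true components are regular and have distinct anchor distributions. The parameter is identifiable among all finite mixtures if each variable is linked to an anchor in the correlation graph of each class. For the margins of [MBV14], this condition is necessary and sufficient (Theorem 3.6).
- Classes may share their anchor distribution if their correlations satisfy explicit inequalities (Theorem 3.7).

Section 2 defines the model and Section 3 states the results. Section 4 gives examples, and Section 5 lists the cases left open. The proofs are in Appendix A.

## 2 Mixture model of Gaussian copulas

### 2.1 Components

**Data**

The variables of $X=(X^1,\dots,X^e)$ are split into a non-empty set $A$ of *anchors* and a possibly empty set $B$ of *free* variables.

**Definition 2.1** (Margins)**.** An anchor is either Gaussian in every component, with positive variance, or Poisson in every component, with positive mean. A free variable $j$ takes its values in a fixed Borel set $\mathcal X_j\subset\mathbb R$ having at least two points. Its margin is any distribution on $\mathcal X_j$ whose cdf is positive and strictly increasing on $\mathcal X_j$. It is *ordinal* if $\mathcal X_j$ is finite, and *binary* if $\mathcal X_j$ has two points.

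When all the free variables are ordinal, these are the margins of [MBV14], with positive probabilities for the modalities. The definition also allows nonparametric count, continuous and zero-inflated margins.

**Dependency model**

**Definition 2.2** (Component)**.** A component $\alpha$ consists of margins $F_1,\dots,F_e$ and a positive definite correlation matrix $\Gamma$. Its distribution $P_\alpha$ is that of the vector defined by
$$X^j=F_j^{-1}(\Phi(Y_j)),\qquad Y\sim\mathcal N_e(0,\Gamma).$$
Its *anchor parameter* is $\eta(\alpha)=((F_a)_{a\in A},\Gamma_{AA})$. The distribution of $(Y_A,X^B)$ is denoted by $Q_\alpha$.

**Remark 2.3** (Notation)**.** We write $\phi$ and $\Phi$ for the standard Gaussian pdf and cdf, and $\Phi_d(\cdot;R)$ for the cdf of $\mathcal N_d(0,R)$. A *cut point* of a free variable $j$ is a point $x\in\mathcal X_j$ which is not the maximum of $\mathcal X_j$. The *threshold* $t_j=\Phi^{-1}(F_j(x))$ is finite and strictly increasing in $x$. A binary variable has one cut point, and any other free variable has at least two.

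### 2.2 Finite mixtures

A parameter $\theta$ consists of distinct components $\alpha_1,\dots,\alpha_g$ and positive proportions $\pi_1,\dots,\pi_g$ summing to one. We put $P_\theta=\sum_k\pi_kP_{\alpha_k}$ and $\eta_k=\eta(\alpha_k)$.

**Definition 2.4** (Identifiable parameter)**.** The parameter $\theta$ is *identifiable* if $P_{\theta'}=P_\theta$ implies that $\theta'=\theta$ up to the labels. The competitor $\theta'$ is arbitrary and has any finite number of components.

## 3 Identifiability results

### 3.1 Separation by the anchors

**Theorem 3.1** (Separation)**.** *Let $\alpha_1,\dots,\alpha_m$ be components and let $c_1,\dots,c_m$ be real numbers. Then $\sum_kc_kP_{\alpha_k}=0$ if and only if*
$$\sum_{k:\,\eta(\alpha_k)=\eta}c_kQ_{\alpha_k}=0\quad\text{for every }\eta. \tag{1}$$

Condition (1) involves the continuous vector $Y_A$ even when the anchors are Poisson. Thus, for identifiability, a Poisson anchor is as informative as a Gaussian one.

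**Corollary 3.2** (First consequences)**.**

*(a) If $B$ is empty, then every parameter is identifiable.*

*(b) If $\eta_1,\dots,\eta_g$ are distinct, then $\theta$ is, up to the labels, the only parameter with at most $g$ components which gives $P_\theta$.*

Part (a) is the statement of Proposition A.1 of [MBV14], proved here with ties between the margins allowed. Part (b) says nothing about larger competitors, to which we now turn.

### 3.2 The graph criterion

**Definition 3.3** (Anchored component)**.** The *correlation graph* of $\alpha$ joins two variables $i\ne j$ when $\Gamma_{ij}\ne0$. The *depth* of a variable is its distance to $A$ in this graph. The component is *anchored* if all the depths are finite.

**Definition 3.4** (Regular component)**.** For a set $I\subset B$ with chosen cut points, let $\Delta_I=t_I^{\top}\Gamma_{II}^{-1}t_I$, with $\Delta_\emptyset=0$. A component is *regular* if the following holds for every shortest path $(a,i_1,\dots,i_d)$ from $A$ to a binary variable $i_d$: cut points can be chosen so that the numbers $\Delta_I$, for $I\subset\{i_2,\dots,i_d\}$, are distinct.

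**Remark 3.5** (Scope of regularity)**.** The condition is void if every binary variable is correlated with an anchor, and in particular if there is no binary variable. For a binary variable of depth two, it only excludes the margin $(1/2,1/2)$. For any fixed $\Gamma$, it holds for almost all thresholds, since $\Delta_I-\Delta_J$ is a nonzero quadratic form when $I\ne J$.

**Theorem 3.6** (Graph criterion)**.**

*(a) Assume that $\eta_1,\dots,\eta_g$ are distinct and that the components of $\theta$ are regular. If they are all anchored, then $\theta$ is identifiable.*

*(b) Assume that the free variables are ordinal. If one component of $\theta$ is not anchored, then $\theta$ is not identifiable.*

*Hence, with Gaussian, Poisson and ordinal margins, a parameter with regular components and distinct anchor parameters is identifiable if and only if all its components are anchored.*

No relation is required between the number of classes and the number of variables.

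### 3.3 Classes with the same anchor parameter

Let $\Gamma_{k,Aj}$ be the vector of the correlations between $Y_A$ and $Y_j$ in the class $k$.

**Theorem 3.7** (Ties)**.** *Let the components of $\theta$ be regular and anchored. Assume that, whenever $k\ne k'$ and $\eta_k=\eta_{k'}$, the following conditions hold for all $i,j\in B$:*

1. *$\Gamma_{k,Aj}\ne0$, and $\Gamma_{k,Aj}\ne\Gamma_{k,ij}\Gamma_{k,Ai}$ if $i\ne j$;*
2. *$\Gamma_{k,Ai}\ne\pm\Gamma_{k',Aj}$;*
3. *$\operatorname{Var}_k(Y_A\mid Y_i,Y_j)\ne\operatorname{Var}_{k'}(Y_A\mid Y_i,Y_j)$ if $i\ne j$.*

*Then $\theta$ is identifiable.*

**Remark 3.8** (Non-discriminant anchors)**.** Fix the blocks $\Gamma_{k,AA}$, which may all be equal. Conditions 1–3 hold for all pairs of classes outside a proper algebraic set of the remaining correlations. Condition 1 then makes each component regular and anchored. Outside this null set, $\theta$ is therefore identifiable for all proportions and all margins, even if the margins are the same in every class.

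## 4 Examples

**Example 4.1** (One anchor is not enough)**.** Take one anchor with a fixed margin and one binary variable with margin $(1/2,1/2)$. Let $P_\rho$ be the component with correlation $\rho$. Given $Y_A=y$, the first modality has probability $\Phi(-\rho y/\sqrt{1-\rho^2})$. Therefore
$$\tfrac12P_\rho+\tfrac12P_{-\rho}=P_0\qquad\text{for all }0<\rho<1.$$
This is the familiar reflection identity of the skew-normal densities [Azz85]. It gives a continuum of two-component parameters with the same distribution, which contradicts Proposition A.2 of [MBV14]. The components $P_{\pm\rho}$ are regular and anchored, so some assumption on the ties is needed.

**Example 4.2** (Regularity cannot be dropped)**.** Let $Y_1$ and $Z$ be standard and jointly Gaussian, with correlation in $(0,1)$. Let $W\sim\mathcal N(0,1)$ be independent of them. The anchor is $X^1=F_1^{-1}(\Phi(Y_1))$, and
$$X^2=\mathbb 1\{Z+W>0\},\qquad X^3=\mathbb 1\{W>0\}.$$
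The correlation graph is the path $1-2-3$, so this component is anchored. For $0<\varepsilon<1$, two other components are obtained by replacing $X^3$ by $X^3_\pm=\mathbb 1\{W>\pm\varepsilon Z\}$. Almost surely,
$$X^3_++X^3_--2X^3=-\operatorname{sign}(W)\,\mathbb 1\{|W|<\varepsilon|Z|\}.$$
On the event $\{|W|<\varepsilon|Z|\}$, we have $X^2=\mathbb 1\{Z>0\}$. By the symmetry of $W$, the right side thus has conditional mean zero given $(X^1,X^2)$. So the first component is the average of the other two.

**Example 4.3** (An identifiable mixture)**.** In the two-class example of [MBV14] (Example 2.10 of the first version), the anchors have different margins in the two classes. The binary variable is correlated with them in both classes. By Theorem 3.6, no other finite mixture has the same distribution.

## 5 Conclusion and future extensions

Consider the margins of [MBV14] with at least one anchor. For regular components with distinct anchor parameters, the zero pattern of the correlation matrices decides identifiability. The sufficient part of the criterion extends to nonparametric free margins with a fixed support.

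Three cases are not characterized here. For non-regular components, Example 4.2 shows that the graph alone cannot decide. For tied anchor parameters, the conditions of Theorem 3.7 are only sufficient. Finally, the necessity of the criterion is proved only for ordinal free variables.

## A Proofs of the identifiability results

We first separate the anchor parameters (Sections A.1 and A.2). We then turn each remaining identity into an identity between tensors (Section A.3). The positivity of the proportions lets us recover the parameters along the correlation graph (Section A.4). Ties are treated last (Section A.5).

### A.1 Two properties of Gaussian probabilities

A *probit function of order $d$* is a function $y\mapsto\Phi_d(L_1(y),\dots,L_d(y);R)$, where the $L_j$ are affine and $R$ is a nonsingular correlation matrix. For $d=0$ it is the constant $1$. Let $\mathcal V$ be the linear span of the probit functions of all orders. Conditioning on one coordinate gives
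$$\nabla\Phi_d(L;R)=\sum_{j=1}^d\nabla L_j\,\phi(L_j)\,\Phi_{d-1}\big((L_{i|j})_{i\ne j};R^{|j}\big),\qquad L_{i|j}=\frac{L_i-R_{ij}L_j}{\sqrt{1-R_{ij}^2}}, \tag{2}$$
where $R^{|j}$ is the matrix of the partial correlations given $j$. A *quadratic* is a real polynomial of degree at most two.

**Lemma A.1** (Independence and growth)**.**

*(a) Let $\psi_1,\dots,\psi_m$ be quadratics whose pairwise differences are nonconstant. If $\sum_ie^{\psi_i}H_i=0$ with $H_i\in\mathcal V$, then all the $H_i$ vanish.*

*(b) If $H\in\mathcal V$ is a nonzero function of one variable, then $\log|H(s)|=\gamma s^2+O(s)$ as $s\to+\infty$, for some real $\gamma$.*

The proof uses the iterated integrals of [Che77]. Part (a) adapts the independence criterion of [DDMS11, Theorem 1].

*Proof.* We start with one variable. Let $\mathcal E$ be the ring of the finite sums $\sum_\psi p_\psi e^\psi$, where the $p_\psi$ are polynomials and the $\psi$ are quadratics with $\psi(0)=0$. This representation is unique, as is seen by comparing growth at $+\infty$. Let $\Omega$ be the set of those $e^\psi$ for which $\psi$ has degree exactly two.

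For words $w$ on the alphabet $\Omega$, define $I_\emptyset=1$ and $I_{\omega w}(s)=\int_0^s\omega I_w$. By (2) and induction on the order, every element of $\mathcal V$ is a real linear combination of the $I_w$.

Consider finite formal sums $F=\sum_wf_w\cdot w$ with $f_w\in\mathcal E$, and put $\widehat F=\sum_wf_wI_w$. Define
$$D(f\cdot\omega w)=f'\cdot\omega w+(f\omega)\cdot w,\qquad D(f\cdot\emptyset)=f'\cdot\emptyset,$$
so that $\widehat{DF}=\widehat F'$.

*Every $F$ is annihilated by a product of operators $D-\psi'$.* Take a term $pe^\psi\cdot w$ with $w$ of maximal length. The operator $(D-\psi')^{\deg p+1}$ removes it and creates no new pair (exponent, word) of that length. Repeating this removes all the longest words, and we conclude by induction on the length.

*The map $F\mapsto\widehat F$ is injective.* Suppose that $F\ne0$ and $\widehat F=0$. Apply the above operators one at a time, keep the last nonzero result, and multiply it by $e^{-\psi}$, where $D-\psi'$ is the next operator. We get $G=\sum_wg_w\cdot w\ne0$ with $\widehat G=0$ and $DG=0$.

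Let $n$ be the maximal length of a word in $G$. The coefficients of the words of length $n$ have zero derivative, so they are constants. If $n=0$, this contradicts $\widehat G=0$. If $n\ge1$, each word $w$ of length $n-1$ gives
$$g_w'+\sum_\omega g_{\omega w}\,\omega=0.$$
The coefficient of $\omega=e^\psi$ reads $p'+\psi'p=-g_{\omega w}$ for some polynomial $p$. Since $\psi'$ has degree one, this forces $p=0$ and $g_{\omega w}=0$. This contradicts the definition of $n$.

*Proof of (a).* Write $H_i=\sum_wh_{iw}I_w$. Injectivity gives $\sum_ih_{iw}e^{\psi_i}=0$ for each $w$, so all the $h_{iw}$ vanish. In several variables, restrict the identity to the lines through the origin. The differences $\psi_i-\psi_{i'}$ stay nonconstant on a dense set of such lines, and continuity concludes.

*Proof of (b).* We prove the estimate for every nonzero smooth $f$ annihilated by a product of operators $d/ds-\psi'$, by induction on the number of factors. Let $\psi$ correspond to the factor applied first, and put $u=e^{-\psi}f$. If $u$ is constant, we are done. Otherwise, the induction hypothesis applied to $e^\psi u'$ gives $\log|u'|=\gamma s^2+O(s)$. In particular $u$ is eventually monotone, and there are three cases.

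- If $u$ has a finite nonzero limit, then $\log|u|=O(1)$.
- If $u\to0$, then $\gamma\le0$, and eventually $|u(s)|=\int_s^\infty|u'|\le1$.
- If $|u|\to\infty$, then $\gamma\ge0$, and eventually $1\le|u(s)|=\int_{s_0}^s|u'|+O(1)$.

In the last two cases, $\log|u|=\gamma s^2+O(s)$. The estimate for $f=e^\psi u$ follows. □

### A.2 Separation of the anchor parameters

For $S\subset B$, with one cut point chosen for each variable, put
$$H_{\alpha,S}(y)=\Pr(Y_j\le t_j\text{ for all }j\in S\mid Y_A=y)=\Phi_{|S|}\big((L_j(y))_{j\in S};R_S\big).$$
Here $R_S$ is the correlation matrix of $Y_S$ given $Y_A$, and
$$L_j(y)=\frac{t_j-\Gamma_{jA}\Gamma_{AA}^{-1}y}{s_j},\qquad s_j^2=1-\Gamma_{jA}\Gamma_{AA}^{-1}\Gamma_{Aj}. \tag{3}$$
We have $s_j^{-2}=1+\nabla L_j^\top\Gamma_{AA}\nabla L_j$. So, for a given $\eta$, the gradient of $L_j$ determines $\Gamma_{Aj}$, and $L_j$ then determines $t_j$.

Condition (1) is equivalent to the same relations between the functions $H_{\alpha_k,S}$, for all $S$ (including $\emptyset$) and all cut points.

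*Proof of Theorem 3.1.* Condition (1) is sufficient, because $X^A$ is a function of $Y_A$ which depends only on $\eta$.

Conversely, assume that $\sum_kc_kP_{\alpha_k}=0$. Fix $S$ and its cut points. For all values $x^a$ of the anchors,
$$\sum_kc_k\Pr\nolimits_k\big(Y_a>\Phi^{-1}(F_{k,a}(x^a))\text{ for }a\in A,\ Y_j\le t_{k,j}\text{ for }j\in S\big)=0. \tag{4}$$

*Poisson anchors.* We order the terms by their tails, in the manner of [Tei63]. Let $a$ be a Poisson anchor, and freeze the other arguments. Let $\tau_\lambda(n)$ be the image under $\Phi^{-1}$ of the Poisson cdf with mean $\lambda$ at $n$. Grouping the terms of (4) by the mean of $X^a$ gives
$$\sum_\lambda G_\lambda(\tau_\lambda(n))=0\qquad\text{for all }n\in\mathbb N,$$
where $G_\lambda(s)$ is the sum over the group, with $s$ in place of the threshold of $Y_a$.

Each $G_\lambda$ belongs to $\mathcal V$ and is $O(\Phi(-s))$. If it is nonzero, Lemma A.1(b) gives $\log|G_\lambda(s)|=-\gamma_\lambda s^2+O(s)$ with $\gamma_\lambda\ge1/2$. The Poisson tail is equivalent to $e^{-\lambda}\lambda^{n+1}/(n+1)!$, and $-\log\Phi(-s)=s^2/2+O(\log s)$. Hence
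$$\tau_\lambda(n)^2/2=n\log n-n(1+\log\lambda)+O(\log n).$$
In particular $\tau_\lambda(n)=o(n)$, so
$$\log|G_\lambda(\tau_\lambda(n))|=-2\gamma_\lambda\{n\log n-n(1+\log\lambda)\}+o(n).$$
Among the nonzero $G_\lambda$, keep those with the smallest $\gamma_\lambda$, and then the one with the largest $\lambda$. All the other terms are negligible relative to this one, which is impossible. So every $G_\lambda$ vanishes identically.

Thus (4) holds within each group, with an arbitrary real threshold for $Y_a$. We freeze this threshold and repeat the argument for each remaining Poisson anchor.

*Remaining parameters.* Consider a group of components having the same Poisson means. Let $Z$ consist of $X^a$ for the Gaussian anchors and of $Y_a$ for the Poisson anchors. All the anchor arguments are now real. Differentiating once in each of them gives
$$\sum_\eta f_\eta(z)\sum_{k:\,\eta(\alpha_k)=\eta}c_kH_{\alpha_k,S}(y_\eta(z))=0,$$
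where $f_\eta$ is the Gaussian density of $Z$ and $y_\eta$ is the affine standardization of its coordinates. Within the group, distinct values of $\eta$ give distinct densities, whose logarithms have nonconstant differences. By Lemma A.1(a), each inner sum vanishes. □

*Proof of Corollary 3.2.* Taking total masses in (1) shows that two parameters with the same distribution give the same weight to each $\eta$. This proves (a).

In (b), the competitor must then have exactly one component for each $\eta_k$, and this component has the same functions $H_{\alpha,S}$ as $\alpha_k$. The sets $S=\{j\}$ determine the margins and the vectors $\Gamma_{Aj}$, by (3). The sets $S=\{i,j\}$ determine the other correlations, since the derivative of $\Phi_2$ in its correlation is the bivariate density, which is positive [Pla54]. □

### A.3 Symbols

Let $\mathcal W$ be the real vector space generated by elements $[L]$, for $L$ affine on $\mathbb R^A$, subject only to
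$$[-L]=-[L],\qquad [L]=0\ \text{ if }L\text{ is constant}.$$
For a nonconstant $L$, let $L^*$ be the linear form on $\mathcal W$ which equals $1$ on $[L]$ and $0$ on $[K]$ for $K\ne\pm L$.

For $T\subset B\setminus\{j\}$, define the affine function
$$L_{j|T}(y)=\frac{t_j-\mathbb E[Y_j\mid Y_A=y,\,Y_T=t_T]}{\operatorname{Var}(Y_j\mid Y_A,Y_T)^{1/2}}.$$
It is the constant $t_j$ if $Y_j$ is uncorrelated with $Y_A$ and $Y_T$. If $\rho$ is the partial correlation of $Y_i$ and $Y_j$ given $(Y_A,Y_T)$, then
$$L_{j|T}=\sqrt{1-\rho^2}\,L_{j|T\cup\{i\}}+\rho\,L_{i|T}. \tag{5}$$

The *symbol* of $\alpha$ on $S$ is the following sum over the orderings of $S$:
$$\sigma_S(\alpha)=\sum_{(j_1,\dots,j_d)}[L_{j_1}]\otimes[L_{j_2|j_1}]\otimes\dots\otimes[L_{j_d|j_1,\dots,j_{d-1}}].$$
The affine functions in a term are the *letters* of the ordering. This construction is modelled on the expansion of spherical volumes into iterated integrals [Aom77] and on the symbol of a polylogarithm [GSVV10].

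**Lemma A.2** (Transfer to symbols)**.** *If $\sum_kc_kH_{\alpha_k,S}=0$, then $\sum_kc_k\sigma_S(\alpha_k)=0$.*

*Proof.* The symbol is defined for any data $(L,R)$ of a probit function by the recursion
$$\sigma(L;R)=\sum_j[L_j]\otimes\sigma\big((L_{i|j})_{i\ne j};R^{|j}\big),$$
with $\sigma=1$ in order zero. We prove the claim for probit functions of a common order $d$, by induction. The case $d=0$ is trivial.

Differentiate the relation by (2). For a nonconstant $K$, the terms with $L_{k,j}=\pm K$ add up to
$$\nabla K\,\phi(K)\sum_{(k,j):\,L_{k,j}=\pm K}\pm c_k\,\Phi_{d-1}\big((L_{k,i|j})_{i\ne j};R_k^{|j}\big).$$
If $K'\ne\pm K$, then $K'^2-K^2$ is nonconstant. By Lemma A.1(a), the displayed sum vanishes. By induction, so does the corresponding sum of symbols. It remains to multiply on the left by $[K]$ and to add over the pairs $\pm K$. □

The positivity of the proportions enters through the next two lemmas.

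**Lemma A.3** (Positive combinations)**.** *Let $w_h>0$ be finitely many weights and let the $K_h$ be affine.*

*(a) If $\sum_hw_h=1$ and $\sum_hw_h[K_h]=[K]$ with $K$ nonconstant, then every $K_h$ equals $K$.*

*(b) If $\sum_hw_h[K_h]=0$ and no two nonconstant $K_h$ are opposite, then every $K_h$ is constant.*

*(c) If $\sum_hw_h[K_h]=\sum_hw_h[K_h+\delta_h]$ for constants $\delta_h>0$, then every $K_h$ is constant.*

*Proof.* For (a), apply $K^*$, which is at most $1$ on each $[K_h]$. For (b), apply $K_h^*$ if some $K_h$ is nonconstant. For (c), apply the linear form which sends $[K]$ to $K(0)$ for every nonconstant $K$. It shows that the sum of the $w_h\delta_h$ over the nonconstant $K_h$ is zero. □

**Lemma A.4** (One unknown correlation)**.** *Let $U$ and $V$ be affine, with $U$ nonconstant and $V\ne0$. For $|r|<1$, put*
$$a(r)=\frac{V-rU}{\sqrt{1-r^2}},\qquad b(r)=\frac{U-rV}{\sqrt{1-r^2}},\qquad T(r)=[U]\otimes[a(r)]+[V]\otimes[b(r)].$$
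*If $\sum_hw_hT(\rho_h)=T(\rho)$, with $w_h>0$ and $\sum_hw_h=1$, then every $\rho_h$ equals $\rho$.*

*Proof.* Suppose first that $U$ and $V$ are linearly independent. Applying $U^*$ to the first factor gives
$$\sum_hw_h[a(\rho_h)]=[a(\rho)]. \tag{6}$$
The map $a$ is injective, no two of its values are opposite, and at most one value is constant. We conclude by Lemma A.3(a) if $a(\rho)$ is nonconstant, and by Lemma A.3(b) otherwise.

Suppose now that $V=\kappa U$ with $\kappa\ne0$. By symmetry, we may assume that $|\kappa|\le1$. Then $a(r)=(\kappa-r)(1-r^2)^{-1/2}U$, and this coefficient is strictly decreasing in $r$. Equation (6) still holds, since $T(r)=2[U]\otimes[a(r)]$ when $|\kappa|=1$. Lemma A.3(a) concludes unless $\rho=\kappa$.

If $\rho=\kappa$, then $|\kappa|<1$. Applying $V^*$ to the first factor and using Lemma A.3(a) gives $b(\rho_h)=b(\kappa)$. The coefficient $(1-\kappa r)(1-r^2)^{-1/2}$ of $U$ in $b(r)$ is positive and has its unique minimum at $r=\kappa$. So $\rho_h=\kappa$. □

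### A.4 Proof of the graph criterion

**Shortest paths**

Consider a shortest path from $A$ to a free variable $j$ in the graph of $\alpha$. Label its free variables $1,\dots,d$ by their depths, so that $j=d$, and choose cut points. Put
$$M_s=L_{s|1,\dots,s-1}\quad(1\le s\le d),\qquad K_s=L_{j|1,\dots,s}\quad(0\le s\le d-1).$$

For $s\ge2$, the variable $Y_s$ is uncorrelated with $Y_A,Y_1,\dots,Y_{s-2}$ and is correlated with $Y_{s-1}$. So (5) gives $t_s=\sqrt{1-r^2}\,M_s+rM_{s-1}$ with $r\ne0$. Since $M_1$ is nonconstant, all the $M_s$ are nonconstant. Moreover, $K_s=t_j$ for $s\le d-2$, and $K_{d-1}=M_d$.

We call $(1,\dots,s,j)$ the *standard* ordering of $\{1,\dots,s,j\}$. Any other ordering has a constant letter at the first position where it departs from the standard one. Therefore
$$\sigma_{\{1,\dots,s,j\}}(\alpha)=[M_1]\otimes\dots\otimes[M_s]\otimes[K_s]. \tag{7}$$

In a competing component, $Y_j$ may be correlated with any variable, so other orderings may contribute. The next lemma shows that, under regularity, they can only repeat the standard term.

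**Lemma A.5** (Other orderings)**.** *Assume that $d\ge2$ and that the numbers $\Delta_I$ of $\alpha$, for $I\subset\{2,\dots,d\}$, are distinct. Let $\alpha'$ have the same margins and correlations as $\alpha$ on $A\cup\{1,\dots,d-1\}$, and let $K'_s$ be its function $L_{j|1,\dots,s}$. Then, for $0\le s\le d-1$,*
$$(M_1^*\otimes\dots\otimes M_s^*\otimes\mathrm{id})\,\sigma_{\{1,\dots,s,j\}}(\alpha')=N\,[K_s']$$
*for an integer $N\ge1$. Moreover, $N=1$ if $s=d-1$ and $K'_s=\pm M_d$.*

*Proof.* In a given component, let $\xi_i$ be the standardized residual of $Y_i$ given $Y_A$. These are linearly independent unit vectors for the covariance inner product. Let $\iota$ be the linear map defined by $\iota(\xi_i)=L_i$. The letters of an ordering are the images under $\iota$ of its Gram–Schmidt basis.

We identify $\xi_1,\dots,\xi_{d-1}$ in the two components, and we write $\xi_d$ and $\xi'_j$ for the residuals of $Y_j$ in $\alpha$ and $\alpha'$. Let $v_1,\dots,v_d$ be the Gram–Schmidt basis of $\xi_1,\dots,\xi_d$, so that $\iota(v_q)=M_q$. For $I\subset\{2,\dots,d\}$, the restriction of $\iota$ to $\operatorname{span}(\xi_i:i\in I)$ takes constant values. It is thus a real linear form, and its squared norm is $\Delta_I$.

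Take a non-standard ordering whose first $s$ letters in $\alpha'$ are $\pm M_1,\dots,\pm M_s$. We must show that its tensor equals that of the standard ordering, and that it cannot exist if $s=d-1$ and $K_s'=\pm M_d$.

*Setting.* Let $p$ be the position of $j$. Since the first $s$ letters are nonconstant, the variables before $j$ are $1,\dots,p-1$ in this order, and $p\le s$. Let $f$ be the Gram–Schmidt vector at position $p$. Changing $\xi'_j$ into $-\xi'_j$ changes the sign of the tensor of every ordering. So we may assume that $\iota(f)=M_p$.

Let $m+1$ be the position of the variable $p$, with $p\le m\le s$. Let $i_{p+1},\dots,i_m$ be the variables placed between $j$ and $p$. Put
$$E_q=\operatorname{span}(\xi_{p+1},\dots,\xi_q),\qquad E_p=\{0\}.$$
These spaces are orthogonal to $\xi_1,\dots,\xi_{p-1}$. Let $O$ be the isometry which sends the Gram–Schmidt vector at position $q$ to $\pm v_q$, for $p\le q\le m$. The signs are chosen so that $\iota\circ O=\iota$.

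*The variables between $j$ and $p$.* For $p<q\le m$, the map $O$ sends $\operatorname{span}(f,\xi_{i_{p+1}},\dots,\xi_{i_q})$ onto $\mathbb Rv_p+E_q$. In these two spaces, the vectors with a constant image under $\iota$ form $\operatorname{span}(\xi_{i_{p+1}},\dots,\xi_{i_q})$ and $E_q$. So $O$ sends the former onto the latter. Comparing the norms of $\iota$ gives
$$\Delta_{\{i_{p+1},\dots,i_q\}}=\Delta_{\{p+1,\dots,q\}}.$$
Hence $i_q=q$ for all these $q$, and $O$ preserves each $E_q$.

It follows that $O$ acts as $\pm1$ on the line of $E_q$ orthogonal to $E_{q-1}$. The form $\iota$ is nonzero on this line, because $\Delta_{\{p+1,\dots,q\}}\ne\Delta_{\{p+1,\dots,q-1\}}$. So the sign is $+$, and $O$ is the identity on $E_m$. Since $Of=v_p$, the nonzero vector $u=f-v_p$ is orthogonal to $E_m$. It also satisfies $\iota(u)=0$.

*The position of $p$.* Suppose that the letter at position $m+1$ is $\pm M_{m+1}$. Then $O$ extends to an isometry from $\mathbb Rf+E_m+\mathbb Rv_p$ onto $\mathbb Rv_p+E_{m+1}$ which preserves $\iota$. Looking again at the vectors with a constant image, it sends $E_m\oplus\mathbb Ru$ onto $E_{m+1}$. Comparing norms gives $\Delta_{\{p+1,\dots,m\}}=\Delta_{\{p+1,\dots,m+1\}}$, a contradiction. Hence $m=s$, and the last letter is not $\pm M_{s+1}$.

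*Conclusion.* The ordering is $(1,\dots,p-1,j,p+1,\dots,s,p)$. The reflection in the hyperplane $u^\perp$ exchanges $f$ and $v_p$, fixes $\xi_1,\dots,\xi_{p-1}$ and $E_s$, and preserves $\iota$. It sends the Gram–Schmidt basis of this ordering to that of the standard ordering in $\alpha'$. So the two orderings have the same letters. In particular $K'_s\ne\pm M_{s+1}$, which proves the last claim. □

**A regular anchored component cannot be split**

**Proposition A.6** (Indecomposability)**.** *Let $\alpha$ be regular and anchored. Assume that $Q_\alpha=\sum_hw_hQ_{\alpha_h}$, where the sum is finite, $w_h>0$ and $\eta(\alpha_h)=\eta(\alpha)$. Then every $\alpha_h$ equals $\alpha$.*

*Proof.* The weights sum to one, and Lemma A.2 gives
$$\sum_hw_h\sigma_S(\alpha_h)=\sigma_S(\alpha) \tag{8}$$
for all $S$ and all cut points. We say that a quantity is *common* if it has the same value in all the $\alpha_h$ as in $\alpha$.

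**Step 1: the margins and correlations on $A\cup\{1,\dots,d\}$ are common along every shortest path.** We use induction on $d$. Assume the claim on $A\cup\{1,\dots,d-1\}$. Let $j=d$, and let $K_s^h$ be the function $L_{j|1,\dots,s}$ of $\alpha_h$.

*Case $d=1$.* Equation (8) with $S=\{j\}$ and Lemma A.3(a) show that $L_j$ is common at every cut point. We conclude by (3).

*Case $d\ge2$, with $j$ not binary.* We show successively, for $s=0,\dots,d-2$, that $Y_j$ is uncorrelated with $Y_A,Y_1,\dots,Y_s$ in every $\alpha_h$. Once this is known up to $s-1$ (nothing is needed for $s=0$), the argument for (7) applies to $\alpha_h$. Then (8) gives
$$\sum_hw_h[K_s^h]=[K_s]. \tag{9}$$

For $s\le d-2$, the right side is zero at every cut point of $j$. Moving to a larger cut point adds a positive constant to each $K^h_s$. By Lemma A.3(c), all the $K_s^h$ are constant. For $s=0$, this means that $Y_j$ is uncorrelated with $Y_A$. For $s\ge1$, equation (5) reads
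$$t_j^h=\sqrt{1-\rho_h^2}\,K_s^h+\rho_hM_s, \tag{10}$$
where $\rho_h$ is the partial correlation of $Y_j$ and $Y_s$ given $Y_A,Y_1,\dots,Y_{s-1}$. So $\rho_h=0$, as required.

Equations (9) and (10) now also hold for $s=d-1$. Lemma A.3(a) gives $K^h_{d-1}=M_d$ at every cut point. Taking gradients in (10) determines $\rho_h/\sqrt{1-\rho_h^2}$. So $\rho_h$ is common, and then so are the thresholds of $j$.

*Case $d\ge2$, with $j$ binary.* Choose the cut points given by regularity. In particular $t_j\ne0$, since $\Delta_{\{j\}}\ne\Delta_\emptyset$. By (7), (8) and Lemma A.5,
$$\sum_hw_hN_{h,s}[K_s^h]=[K_s],\qquad N_{h,s}\ge1,\quad 0\le s\le d-1. \tag{11}$$
For $s=d-1$, apply $M_d^*$. The terms which contribute have $N_{h,s}=1$. Since the weights sum to one, $K^h_{d-1}=M_d$ for all $h$.

We now go back along the path. Suppose that $K_s$ is common for some $s\ge1$. With $\rho_h$ defined as above, (5) gives
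$$K_{s-1}^h=\sqrt{1-\rho_h^2}\,K_s+\rho_hM_s,\qquad t_j=K_{s-1}=\sqrt{1-\rho^2}\,K_s+\rho M_s.$$
Since $t_j\ne0$ and $M_s$ is nonconstant, $K_s$ and $M_s$ are linearly independent. The $K^h_{s-1}$ thus lie on an open half-circle in the plane spanned by these two functions. This half-circle contains no opposite points and exactly one constant function. By (11) at $s-1$ and Lemma A.3(b), all the $K^h_{s-1}$ are constant. So $\rho_h=\rho$, and $K_{s-1}$ is common.

In the end, $K_0=L_j$ and all the successive partial correlations are common. They determine the margin of $j$ and its correlations with $A\cup\{1,\dots,d-1\}$. This completes Step 1.

Since $\alpha$ is anchored, all the margins and all the vectors $\Gamma_{Aj}$ are now common.

**Step 2: the remaining correlations are common.** Let $i\ne j$ be free variables, where $i$ has depth $s$ and $j$ has depth at least $s$. We use induction on $s$. Let $1,\dots,s-1,i$ be the free variables of a shortest path to $i$, and let $S=\{1,\dots,s-1,i,j\}$. By Step 1 and the induction hypothesis, all the correlations on $A\cup S$ are common, except possibly $\Gamma_{ij}$. So the functions
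$$U=L_{i|1,\dots,s-1},\qquad V=L_{j|1,\dots,s-1}$$
are common, and $U$ is nonconstant.

We can choose the cut point of $j$ so that $V\ne0$. Indeed, by (3) if $s=1$ and by (5) if $s\ge2$, the equality $V=0$ implies that $t_j=0$ and that $j$ has depth at least two. Regularity excludes this if $j$ is binary. Otherwise $j$ has a cut point with $t_j\ne0$.

By the definition of the depth, an ordering of $S$ without a constant letter starts with $1,\dots,s-1$. This also holds in each $\alpha_h$, because the correlations involved are common. Hence
$$\sigma_S(\alpha_h)=[M_1]\otimes\dots\otimes[M_{s-1}]\otimes T(\rho_h),$$
where $\rho_h$ is the partial correlation of $Y_i$ and $Y_j$ given $Y_A,Y_1,\dots,Y_{s-1}$. The same formula holds for $\alpha$. By (8) and Lemma A.4, $\rho_h$ is common, and so is $\Gamma_{ij}$. □

*Proof of Theorem 3.6.* (a) Let $P_{\theta'}=P_\theta$. By Theorem 3.1, every component of $\theta'$ has one of the anchor parameters $\eta_k$. Those with parameter $\eta_k$ have total weight $\pi_k$, and their distributions $Q$ average to $Q_{\alpha_k}$. By Proposition A.6, they all equal $\alpha_k$.

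(b) Let $C\ne\emptyset$ be the set of the variables of infinite depth in $\alpha_k$. In this component, $Y_C$ is independent of the other coordinates, and the distribution $\mu$ of $X^C$ is a finite table with positive entries.

The convex hull of the product tables with positive entries is dense in the simplex of all tables, since its closure contains the point masses. Being convex, it contains the relative interior of this simplex. For any positive product table $\nu$ and any small $\varepsilon>0$, we can write $\mu=\varepsilon\nu+(1-\varepsilon)\mu'$ with $\mu'$ positive. So $\mu$ is a finite mixture of positive product tables, one of which is $\nu$.

Each of these tables defines a component, with $\Gamma_{CC}$ equal to the identity and with the other correlations and the margins outside $C$ unchanged. Replacing $\alpha_k$ by their mixture preserves $P_\theta$. It suffices to choose $\nu$ so that its component is not among $\alpha_1,\dots,\alpha_g$. □

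### A.5 Proof in the presence of ties

*Proof of Theorem 3.7.* By Theorem 3.1, we can treat each anchor parameter separately. If only one true component has this parameter, Proposition A.6 applies. Otherwise, index the true components of the group by $k$. Index the competing ones by $h$, and denote them by $\alpha'_h$, with weights $w_h$. Then
$$\sum_hw_h=\sum_k\pi_k,\qquad\sum_hw_h\sigma_S(\alpha'_h)=\sum_k\pi_k\sigma_S(\alpha_k).$$

*One free variable.* Take $S=\{j\}$. By conditions 1 and 2, the functions $L_j^k$ are nonconstant and distinct up to sign. Applying $(L_j^k)^*$ shows that the $h$ with $L_j^h=L_j^k$ have total weight at least $\pi_k$. As the total weights agree, this weight is exactly $\pi_k$, and every $h$ satisfies $L_j^h=L_j^k$ for one index $k=\kappa_j(h)$. This index is determined by the gradient, so it does not depend on the cut point. By (3), $\alpha'_h$ has the margin $F_j$ and the vector $\Gamma_{Aj}$ of the class $\kappa_j(h)$.

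*Two free variables.* Take $S=\{i,j\}$ and apply $(L_i^k)^*$ to the first factor. If $L_j^k\ne\pm L_i^k$, condition 2 gives
$$\sum_{h:\,\kappa_i(h)=k}w_h[L^h_{j|i}]=\pi_k[L^k_{j|i}].$$
If $L^k_j=\varepsilon L_i^k$ with $\varepsilon=\pm1$, then $\varepsilon L^k_{i|j}=L^k_{j|i}$, and we get
$$\sum_{h:\,\kappa_i(h)=k}w_h[L^h_{j|i}]+\sum_{h:\,\kappa_j(h)=k}w_h[\varepsilon L^h_{i|j}]=2\pi_k[L^k_{j|i}].$$
In both identities, the two sides have the same total weight. The function $L^k_{j|i}$ is nonconstant by condition 1. So Lemma A.3(a) gives $L^h_{j|i}=L^k_{j|i}$ for $k=\kappa_i(h)$.

Factorizing the joint density of $(Y_A,Y_i,Y_j)$ gives, in any component,
$$\operatorname{Var}(Y_A\mid Y_i,Y_j)^{-1}=\Gamma_{AA}^{-1}+\nabla L_i\nabla L_i^\top+\nabla L_{j|i}\nabla L_{j|i}^\top.$$
So this conditional variance is the same in $\alpha'_h$ and in the class $\kappa_i(h)$. By symmetry, it is also that of the class $\kappa_j(h)$. Condition 3 then gives $\kappa_i(h)=\kappa_j(h)$.

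Each $h$ is thus attached to a single class $k$. For every pair $\{i,j\}$, the components $\alpha'_h$ and $\alpha_k$ have the same letters in both orderings. Lemma A.4, applied with one term, shows that they have the same correlation $\Gamma_{ij}$. Hence $\alpha'_h=\alpha_k$, and the proportions agree. □
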